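# Optimal hardness of Minimum Vertex Cover in Cayley graphs under quasi-polynomial reductions from Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chlebík and Chlebíková deduced from crown reductions that the Minimum Vertex Cover problem is as hard to approximate in regular graphs, and in Hamiltonian-connected graphs, as in general. We ask whether regularity can be strengthened to vertex-transitivity. We give a deterministic quasi-polynomial reduction from arbitrary graphs to Hamiltonian-connected Cayley graphs that preserves the gap between being almost bipartite and having only small independent sets. Consequently, under the Unique Games Conjecture (for which a proof was announced in 2026), no constant factor below 2 is achievable on these graphs in polynomial time, unless NP has quasi-polynomial algorithms. Without the conjecture, the same holds for factors below 4/3.

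We also identify an obstacle to making the reduction polynomial. Any polynomial time reduction from SAT that produces a constant gap on Cayley graphs, given with their groups, implies either subexponential circuits for SAT or Ruzsa–Szemerédi graphs with polynomially many induced matchings of linear size.

*Keywords:* Vertex cover; Cayley graphs; Approximation hardness; Induced matchings

## 1. Introduction

This paper concerns the Minimum Vertex Cover problem (shortly, MIN-VC) on graphs in which all vertices are alike.

*Minimum Vertex Cover in Cayley graphs:*

**Instance:** The multiplication table of a finite group $\Gamma$, and a set $S=S^{-1}\subseteq\Gamma\setminus\{1\}$. They define the graph $\operatorname{Cay}(\Gamma,S)$ with vertex set $\Gamma$ and edges $\{x,sx\}$ for $x\in\Gamma$, $s\in S$.

**Feasible solution:** A set of vertices meeting every edge.

**Goal:** To minimize the cardinality of this set.

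For general graphs the elementary approximation factor 2 is optimal. Khot and Regev [15] proved this under the Unique Games Conjecture (UGC) and $\mathrm P\ne\mathrm{NP}$. Bansal and Khot [3] showed that the hard instances can be taken almost bipartite. Two recent preprints give a proof of the UGC [18] and of the NP-hardness of every factor below 2 [17].

**Regular instances:** Chlebík and Chlebíková [4, Corollary 2] showed that the approximation threshold of MIN-VC does not change when the problem is restricted to regular graphs or, alternatively, to Hamiltonian-connected graphs. For regular graphs see also Feige [9]. The argument in [4] first removes all crowns and then regularizes the kernel.

Regularity makes the vertices indistinguishable to the linear programming relaxation, but other algorithms may still tell them apart. It is therefore natural to ask how far this result can be pushed. Is the problem equally hard when any vertex can be mapped to any other by an automorphism?

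**Vertex-transitive instances:** Codenotti, Gerace and Vigna [5] proved that computing the clique number of a circulant graph is NP-hard. Godsil and Rooney [12] did the same for Cayley graphs of powers of a fixed group. By complementation, solving MIN-VC exactly is NP-hard in these classes. However, independent sets in the resulting graphs contain a vanishing fraction of the vertices. The whole vertex set is then an almost optimal cover, so these reductions exclude no constant approximation factor.

We prove that the threshold for Cayley graphs is exactly 2, assuming the UGC and that NP has no quasi-polynomial algorithms (Theorem 2). The hard graphs are also Hamiltonian-connected, so they satisfy both restrictions from [4] at once. The underlying construction (Theorem 1) needs no assumption. It converts an $n$-vertex graph into a Cayley graph with $2^{O(\log^9 n)}$ vertices. The fraction of vertices covered by two independent sets decreases by at most a prescribed constant. If the input has sufficiently small independence ratio, then the output has small independence ratio.

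**The method:** We represent the vertices of the input by almost disjoint *blocks* in a ground set of polylogarithmic size. A permutation of the ground set can exchange two blocks while hardly disturbing any other. Each element of our group places a bit and an angle on every point. The bits elect one block, the *leader*, and the angles in that block determine a sign. A 2-colouring of most of the input then yields a large independent set: take the elements whose sign is the colour of their leader.

For the converse we prove that a dense set of angle vectors contains two vectors that nearly agree on a bounded number of blocks and are nearly opposite elsewhere. A counting argument then shows that, if the input has no large independent set, all the exceptional blocks can be moved without leaving a given dense subset of the group. Together these facts produce an edge inside that subset.

**The size of the reduction:** In Section 5 we show that the independence ratio of a Cayley graph is almost determined by few generators, unless dense Ruzsa–Szemerédi graphs exist. Hence a polynomial gap reduction from SAT to the problem stated above would yield either $N$-vertex graphs composed of $N^{\Omega(1)}$ induced matchings of linear size, for infinitely many $N$, or subexponential circuits for SAT (Corollary 1).

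**Preliminaries:** Graphs are finite and simple. We write $\alpha(G)$ for the independence number, $vc(G)=|V(G)|-\alpha(G)$, and $a(G)=\alpha(G)/|V(G)|$. Let $b(G)$ be the largest fraction of $V(G)$ covered by two independent sets. Thus $a(G)\ge b(G)/2$.

The graph $G[k]$ arises by replacing every vertex with $k$ independent copies and every edge with a complete bipartite graph. This operation preserves $a$ and $b$. A graph is *Hamiltonian-connected* if any two distinct vertices are the ends of a Hamiltonian path. Right translations are automorphisms of $\operatorname{Cay}(\Gamma,S)$, so Cayley graphs are vertex-transitive. QP is the class of problems decidable in deterministic time $2^{(\log n)^{O(1)}}$.

## 2. Systems of almost disjoint blocks

We use the polynomial designs of Nisan and Wigderson [16]. In Sections 2 and 3, the integer $n$ is sufficiently large in terms of the fixed constants, and $o(1)$ refers to $n\to\infty$.

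**Definition 1.** Let $c=\lceil\log_2 n\rceil$, and let $q$ be a prime with $c^4\le q\le 2c^4$. Put $D=\mathbb F_q\times\mathbb F_q$. Let $P$ be the set of polynomials over $\mathbb F_q$ of degree less than $c$, and let $m=|P|=q^c$. The *block* of $p\in P$ is
$$B_p=\{(\xi,p(\xi)):\xi\in\mathbb F_q\}.$$

The blocks cover $D$ and have $q$ points each. Two distinct blocks share fewer than $c\le q^{1/4}$ points. Moreover, $\ln m\le q^{1/4}\ln q$ and $n/m=o(1)$.

### 2.1. Dense sets of angle vectors

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\theta|\in[0,\pi]$ be the distance of $\theta\in\mathbb T$ from $0$. For $u$ in $\mathbb R^D$ or in $\mathbb T^D$ put
$$\|u\|_{(p)}=q^{-1/2}\sum_{i\in B_p}|u_i|,\qquad \|u\|=\max_{p\in P}\|u\|_{(p)}.$$
This defines a norm on $\mathbb R^D$ and a translation invariant metric on $\mathbb T^D$. Let $\Omega\subset\mathbb T$ be the subgroup of order $2q$. It contains $\pi$. For $Q\subseteq P$, let $u_Q\in\Omega^D$ equal $0$ on $\bigcup_{p\in Q}B_p$ and $\pi$ elsewhere.

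The next lemma is a junta statement for overlapping blocks. Its proof adapts the hypercontractive method of Friedgut [11], in the form used by Austin [2] for $\ell_\infty$-Lipschitz functions. The use of juntas in hardness proofs for MIN-VC goes back to Dinur and Safra [8].

We need one analytic fact. Give $\mathbb T^D$ the uniform probability measure. Let $T_t$ be the heat operator, which multiplies the Fourier coefficient at $\nu\in\mathbb Z^D$ by $e^{-t|\nu|^2}$, where $|\nu|$ is the Euclidean length. It is convolution with a probability measure. Weissler's inequality for the circle [21], which extends to products by tensorization, states that
$$\|T_tg\|_{L^2}\le\|g\|_{L^r}\qquad\text{for }r=1+e^{-2t}.\tag{1}$$

**Lemma 1.** *For all $\gamma,\rho\in(0,1)$ there is a positive integer $K=K(\gamma,\rho)$ such that the following holds for all large $n$. If $Z\subseteq\Omega^D$ and $|Z|\ge\gamma|\Omega^D|$, then there are $z,z'\in Z$ and $Q\subseteq P$ with*
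$$|Q|\le K\qquad\text{and}\qquad\|z'-z-u_Q\|\le\rho.$$

**Proof.** Put $L=2/\rho$. Choose $t>0$, and then $K$, so that with $r=1+e^{-2t}<2$ we have
$$4L^2\bigl(2t+K^{1-2/r}+c/q\bigr)<\gamma\tag{2}$$
for all large $n$.

The set $\widetilde Z=Z+[0,\pi/q)^D\subseteq\mathbb T^D$ has measure at least $\gamma$. Define
$$f(z)=\max\{0,\,1-L\operatorname{dist}(z,\widetilde Z)\},$$
with distance measured by $\|\cdot\|$. This function is Lipschitz. At almost every point it is differentiable and satisfies $\langle\nabla f,u\rangle\le L\|u\|$ for all $u\in\mathbb R^D$.

Let $\Pi$ be the convex hull of the vectors that have entries $\pm q^{-1/2}$ on one block and vanish elsewhere. The support function of $\Pi$ is $\|\cdot\|$, so $\nabla f\in L\Pi$ almost everywhere. Fix a triangulation of $\Pi$ without new vertices, take the barycentric coordinates of $\nabla f/L$, and group them by blocks. After scaling by $L$, this gives measurable functions $\lambda_p\ge0$ such that, almost everywhere,
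$$\sum_p\lambda_p=L,\qquad|\partial_if|\le q^{-1/2}\sum_{p:\,i\in B_p}\lambda_p\quad(i\in D).\tag{3}$$

For any nonnegative numbers $\mu_p$ with sum at most $L$,
$$\sum_{i\in D}\Bigl(q^{-1/2}\sum_{p:\,i\in B_p}\mu_p\Bigr)^2=\sum_{p,p'}\mu_p\mu_{p'}\frac{|B_p\cap B_{p'}|}{q}\le\min\Bigl\{L^2,\ \sum_p\mu_p^2+\frac{L^2c}{q}\Bigr\}.\tag{4}$$
In particular, $\sum_\nu|\nu|^2|\hat f(\nu)|^2=\sum_i\|\partial_if\|_{L^2}^2\le L^2$.

Let $w_p$ be the mean of $\lambda_p/L$, so that $\sum_pw_p=1$. Put
$$Q=\{p:w_p\ge1/K\},\qquad U=\bigcup_{p\in Q}B_p.$$
Then $|Q|\le K$. Since $0\le\lambda_p/L\le1$, inequality (1) gives $\|T_t\lambda_p\|_{L^2}^2\le L^2w_p^{2/r}$. A point outside $U$ lies only in blocks $B_p$ with $p\notin Q$. Apply the positive operator $T_t$ to (3), and use (4) with $\mu_p=T_t\lambda_p$ for $p\notin Q$ and $\mu_p=0$ otherwise. We obtain
$$\sum_{i\notin U}\|T_t\partial_if\|_{L^2}^2\le L^2\sum_{p\notin Q}w_p^{2/r}+\frac{L^2c}{q}\le L^2\bigl(K^{1-2/r}+c/q\bigr).\tag{5}$$

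Translation by $u_Q$ affects only those Fourier coefficients for which $\nu_i\ne0$ for some $i\notin U$. Every such $\nu$ satisfies
$$1\le2t|\nu|^2+e^{-2t|\nu|^2}\sum_{i\notin U}\nu_i^2.$$
By Parseval's identity, (5) and (2),
$$\|f-f(\cdot+u_Q)\|_{L^2}^2\le4\Bigl(2tL^2+\sum_{i\notin U}\|T_t\partial_if\|_{L^2}^2\Bigr)<\gamma.$$

As $f=1$ on $\widetilde Z$, the function $f(\cdot+u_Q)$ cannot vanish on all of $\widetilde Z$. Hence some $\tilde z,\tilde z'\in\widetilde Z$ satisfy $\|\tilde z'-\tilde z-u_Q\|<\rho/2$. Rounding both points back to $Z$ changes their difference by at most $\pi/q$ in each coordinate, and so by at most $\pi/\sqrt q\le\rho/2$ in norm. $\square$

### 2.2. Exchanging blocks

From now on $K$ is a fixed positive integer, and
$$\Delta=\binom{4K+1}{2}c=O(q^{1/4}).$$

**Definition 2.** For distinct $p,p'\in P$, let $\tau_{pp'}$ be the involution of $D$ that exchanges $(\xi,p(\xi))$ with $(\xi,p'(\xi))$ for every $\xi$ and fixes all other points.

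Short products of these involutions act on blocks almost as the corresponding transpositions act on $P$. Products are applied from right to left.

**Lemma 2.** *Let $\sigma=\tau_{p_lp_l'}\cdots\tau_{p_1p_1'}$ with $l\le2K$, and let $\bar\sigma=(p_l\,p_l')\cdots(p_1\,p_1')\in\operatorname{Sym}(P)$. Then $|\sigma(B_p)\setminus B_{\bar\sigma(p)}|\le\Delta$ for every $p\in P$.*

**Proof.** The set $P_0=\{p,p_1,p_1',\dots,p_l,p_l'\}$ has at most $4K+1$ elements. For all but at most $\Delta$ values of $\xi$, evaluation at $\xi$ is injective on $P_0$. For such $\xi$, each $\tau_{p_jp_j'}$ permutes the points $(\xi,p_0(\xi))$, $p_0\in P_0$, exactly as $(p_j\,p_j')$ permutes $P_0$. Thus $\sigma$ maps $(\xi,p(\xi))$ into $B_{\bar\sigma(p)}$. $\square$

### 2.3. Leaders

**Definition 3.** For $y\in\{0,1\}^D$, let $Y_p(y)$ be the number of ones of $y$ in $B_p$. We call $p$ the *leader* of $y$ if $Y_p(y)>Y_{p'}(y)+2\Delta$ for all $p'\ne p$.

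**Lemma 3.** *For uniformly random $y$, every $p\in P$ is the leader with the same probability, which is $(1-o(1))/m$.*

**Proof.** The maps $(\xi,\zeta)\mapsto(\xi,\zeta+p(\xi))$, $p\in P$, permute the blocks transitively. Hence the probabilities are equal, and it suffices to show that a leader exists with probability $1-o(1)$.

Put $\Lambda=q/2+q^{2/3}$ and $W=2\Delta+c+1$. By Hoeffding's inequality, the probability that some $Y_p$ exceeds $\Lambda$ is at most $m\exp(-2q^{1/3})=o(1)$.

Let $M_p$ be the largest number of ones in a set $B_{p'}\setminus B_p$ with $p'\ne p$. It is independent of $Y_p$, and
$$M_p\le\max_{p'\ne p}Y_{p'}\le M_p+c.$$
Consider the events
$$E_p=\{Y_p\ge M_p+W\},\qquad F_p=\{M_p\le\Lambda\text{ and }M_p\le Y_p<M_p+W\}.$$
On $E_p$ the leader is $p$, so $\sum_p\Pr(E_p)\le1$. If there is no leader and all $Y_p\le\Lambda$, then $F_p$ holds for any $p$ maximizing $Y_p$. It remains to prove that $\sum_p\Pr(F_p)=o(1)$.

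Write $\beta(j)=2^{-q}\binom qj$. For $0\le j\le q/2+2q^{2/3}$,
$$\frac{\beta(j+1)}{\beta(j)}=\frac{q-j}{j+1}\ge1-10q^{-1/3}.$$
Let $l_0=\lfloor q^{1/3}/(20W)\rfloor$, which tends to infinity. Then $\beta(j+lW)\ge\beta(j)/2$ whenever $0\le j\le\Lambda+W$ and $1\le l\le l_0$. Condition on a value $M_p\le\Lambda$, and sum over $M_p\le j<M_p+W$ and over $l$. This gives $\Pr(E_p)\ge(l_0/2)\Pr(F_p)$. Therefore $\sum_p\Pr(F_p)\le2/l_0=o(1)$. $\square$

## 3. Reduction to Cayley graphs

Fix a rational $\varepsilon\in(0,1/4)$ and set
$$\rho=\varepsilon/12,\qquad K=K(\varepsilon/2,\rho),\qquad\eta=\frac{\varepsilon^2}{8K^2}.$$

Let $G$ be a graph on $n$ vertices. Put $k=\lfloor(1-\varepsilon/2)m/n\rfloor$ and $G'=G[k]=(V',E')$, and identify $V'$ with a subset of $P$. The remaining set $R=P\setminus V'$ is called the *reservoir*. Since $|R|\ge\varepsilon m/2$, we can partition it into sets $R_1,\dots,R_K$ with
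$$|R_j|\ge\frac{\varepsilon m}{4K}.\tag{6}$$

A permutation $\sigma$ of $D$ acts on vectors by $(\sigma z)_{\sigma(i)}=z_i$. Identify $\mathbb Z_2$ with $\{0,1\}$ and consider the wreath product
$$\Gamma=(\mathbb Z_2^D\times\Omega^D)\rtimes\operatorname{Sym}(D),\qquad(y,z,g)(y',z',g')=(y+gy',\,z+gz',\,gg').$$
Its order is $(4q)^{q^2}(q^2)!=2^{O(\log^9n)}$. For $\sigma\in\operatorname{Sym}(D)$ and $e\in\Omega^D$ write $[\sigma,e]=(0,\sigma e,\sigma)$. Then
$$[\sigma,e](y,z,g)=(\sigma y,\ \sigma(z+e),\ \sigma g).$$
For $x\in\Gamma$ we abbreviate $[\sigma,0]x$ to $\sigma x$. Let $\boldsymbol\pi\in\Omega^D$ be the vector with all entries $\pi$.

**Definition 4.** The element $[\sigma,e]$ is *admissible* if there is a permutation $p\mapsto p^*$ of $P$ such that, for every $p\in P$, we have $|\sigma(B_p)\setminus B_{p^*}|\le\Delta$ and at least one of the following holds:

(a) $p\in R$ or $p^*\in R$;

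(b) $p^*=p$ and $\|e-\boldsymbol\pi\|_{(p)}\le2\rho$;

(c) $\{p,p^*\}\in E'$ and $\|e\|_{(p)}\le2\rho$.

Let $S$ consist of the admissible elements and their inverses, and let $H_0=\operatorname{Cay}(\Gamma,S)$.

**Remark 1.** Since $2\Delta+c<q$, there is at most one candidate for $p^*$ once $\sigma$ and $p$ are given. Hence $S$ can be computed in time polynomial in $|\Gamma|$. The identity is not admissible, as (a)–(c) all fail for $p\in V'$. The element $[\mathrm{id},\boldsymbol\pi]$ is admissible. Thus $H_0$ is a simple graph of positive degree.

### 3.1. Inputs with large bipartite subgraphs

**Lemma 4.** $b(H_0)\ge b(G)-\varepsilon$.

**Proof.** Take two disjoint independent sets of $G'$ that together cover $b(G)kn$ vertices. Define $\varphi:P\to\{-1,0,1\}$ to be $1$ on the first, $-1$ on the second, and $0$ elsewhere. Put
$$h_p(z)=q^{-1/2}\sum_{i\in B_p}\cos z_i.$$
Let $A^+$ consist of all $(y,z,g)\in\Gamma$ such that $y$ has a leader $p$ and $\varphi(p)h_p(z)>2\rho$. Define $A^-$ in the same way from $-\varphi$. These sets are disjoint.

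We show that $A^+$ is independent. The proof for $A^-$ is identical. Suppose that $x=(y,z,g)$ and $[\sigma,e]x$ both belong to $A^+$, where $[\sigma,e]$ is admissible. Let $p$ be the leader of $y$.

For every $p_0\in P$ we have $|Y_{p_0^*}(\sigma y)-Y_{p_0}(y)|\le\Delta$. Hence $B_{p^*}$ contains strictly more ones of $\sigma y$ than any other block. By assumption $\sigma y$ has a leader, so this leader is $p^*$. In particular, $\varphi(p)$ and $\varphi(p^*)$ are nonzero, which excludes (a).

In case (b), $\varphi(p^*)=\varphi(p)$ and $|h_p(z+e)+h_p(z)|\le2\rho$. In case (c), $\varphi(p^*)=-\varphi(p)$ and $|h_p(z+e)-h_p(z)|\le2\rho$. In either case,
$$|h_{p^*}(\sigma(z+e))-h_p(z+e)|\le2\Delta/\sqrt q\le\rho.$$
It follows that
$$\varphi(p)h_p(z)+\varphi(p^*)h_{p^*}(\sigma(z+e))\le3\rho.$$
Both summands exceed $2\rho$, a contradiction.

It remains to count. For uniform $\theta\in\Omega$, the variable $\cos\theta$ has mean $0$ and variance $1/2$. By the Berry–Esseen theorem,
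$$\Pr(|h_p(z)|\le2\rho)\le4\rho/\sqrt\pi+o(1)\le\varepsilon/4.$$
The components $y$ and $z$ of a uniform element of $\Gamma$ are independent. Lemma 3 and $kn/m=1-\varepsilon/2-o(1)$ therefore give
$$\frac{|A^+\cup A^-|}{|\Gamma|}\ge(1-o(1))\,\frac{b(G)kn}{m}\,(1-\varepsilon/4)\ge b(G)-\varepsilon.\qquad\square$$

### 3.2. Inputs without large independent sets

**Definition 5.** Let $1\le j\le K$ and $v\in V'$. A *$j$-step at $v$* is a product $\tau_{v'o'}\tau_{vo}$, where $v'\in V'$, $o,o'\in R_j$, and
$$o\ne o'\qquad\text{or}\qquad\{v,v'\}\in E'.$$

The associated permutation $(v'\,o')(v\,o)$ of $P$ has the following properties.

(S1) It fixes every element of $R\setminus R_j$.

(S2) It maps $v$ into $R_j$ if $o\ne o'$, and to a neighbour of $v$ if $o=o'$.

(S3) It maps every other element of $V'$ to itself or into $R_j$.

The next lemma is the only place where the independence number of the input is used. Note that its bound covers all choices of $v$ simultaneously.

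**Lemma 5.** *Let $A\subseteq\Gamma$ and $1\le j\le K$. Call $x\in A$ stuck if there is $v\in V'$ such that no $j$-step at $v$ takes $x$ into $A$. Then at most $\alpha(G')|\Gamma|/|R_j|$ elements are stuck.*

**Proof.** Let $X$ be the set of stuck elements, and choose a witness $v(x)$ for each $x\in X$. Consider the map
$$X\times R_j\to\Gamma,\qquad(x,o)\mapsto\tau_{v(x)o}\,x.$$
Suppose that distinct pairs $(x,o)$ and $(x',o')$ have the same image, and write $v=v(x)$, $v'=v(x')$. Then
$$\tau_{v'o'}\tau_{vo}\,x=x'\in A.$$
By the choice of $v$, this product is not a $j$-step at $v$. Thus $o=o'$ and $\{v,v'\}\notin E'$. Also $v\ne v'$, since otherwise $x=x'$.

So the pairs with a given image have distinct witnesses, and these form an independent set of $G'$. Hence $|X||R_j|\le\alpha(G')|\Gamma|$. $\square$

**Lemma 6.** *If $a(G)\le\eta$, then $a(H_0)<\varepsilon$.*

**Proof.** Let $A\subseteq\Gamma$ with $|A|\ge\varepsilon|\Gamma|$. We find an edge inside $A$.

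*Removing stuck elements.* Put $A_K=A$. For $j=K,\dots,1$, let $A_{j-1}$ consist of those $x\in A_j$ such that, for every $v\in V'$, some $j$-step at $v$ takes $x$ into $A_j$. We have $\alpha(G')\le\eta m$. By Lemma 5 and (6),
$$|A\setminus A_0|\le K\cdot\frac{4K\eta}{\varepsilon}\,|\Gamma|=\frac\varepsilon2|\Gamma|.$$

*Choosing the angles.* By averaging, there are $y$ and $g$ such that $\{z:(y,z,g)\in A_0\}$ has density at least $\varepsilon/2$ in $\Omega^D$. Lemma 1 provides
$$x=(y,z,g)\in A_0,\qquad x_0=(y,z+e,g)\in A_0,$$
and $Q\subseteq P$ with $|Q|\le K$ and $\|e-u_Q\|\le\rho$. A block $B_p$ with $p\notin Q$ meets the blocks indexed by $Q$ in at most $Kc$ points, and $\pi Kc/\sqrt q\le\rho$. Therefore
$$\|e\|_{(p)}\le\rho\quad(p\in Q),\qquad\|e-\boldsymbol\pi\|_{(p)}\le2\rho\quad(p\notin Q).\tag{7}$$

*Moving the exceptional blocks.* Write $Q\cap V'=\{v_1,\dots,v_l\}$, where $l\le K$, and place a token on every element of $P$. In rounds $j=1,\dots,l$ we construct $x_j\in A_j$ as follows.

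- If the token that started at $v_j$ has moved in an earlier round, put $x_j=x_{j-1}$.
- Otherwise, choose a $j$-step at $v_j$ that takes $x_{j-1}$ to some $x_j\in A_j$. One exists because $x_{j-1}\in A_{j-1}$. Move the tokens by the associated permutation of $P$.

Let $\sigma$ be the product of the steps used, and let $p^*$ be the final position of the token that started at $p$. Then
$$[\sigma,e]x=\sigma x_0=x_l\in A.$$
By Lemma 2, $|\sigma(B_p)\setminus B_{p^*}|\le\Delta$ for all $p$.

*Checking admissibility.* If $p\in R$, then (a) holds. Let $p\in V'$ and follow its token. There are three cases.

1. The token is in $R$ at the end of some round. If $j$ is the first such round, then the token is in $R_j$ by (S2) and (S3). It stays there by (S1). Thus (a) holds.
2. The token never moves. Then $p\notin Q$, since the token starting at $v_j$ has moved by the end of round $j$. Thus (b) holds by (7).
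3. The token moves but is in $V'$ after every round. By (S3), it can move in round $j$ only from the position $v_j$. A step is made in that round only if $v_j$ still holds its original token, so $p=v_j$. Hence the token moves exactly once, and by (S2) it moves to a neighbour of $p$. As $p\in Q$, condition (c) holds by (7).

So $[\sigma,e]$ is admissible, and $\{x,x_l\}$ is an edge of $H_0$ inside $A$. $\square$

### 3.3. Hamiltonian-connected instances

As in [4], Hamiltonian-connectedness is obtained by multiplying vertices. We include the standard Euler trail argument in order to have an explicit multiplicity.

**Lemma 7.** *If $F$ is a connected, non-bipartite, $d$-regular graph on $N$ vertices, then $F[Nd]$ is Hamiltonian-connected.*

**Proof.** Let the prescribed ends be copies of $u$ and $v$, where possibly $u=v$. The bipartite double cover of $F$ is connected, so $F$ has a walk from $u$ to $v$ of odd length less than $2N$.

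Give every edge of $F$ multiplicity $2N$. Along the walk, alternately subtract and add $1$, beginning with a subtraction. All multiplicities remain positive. Each degree remains $2Nd$, except that each end of the walk lowers the degree of its vertex by one. The resulting multigraph has an Euler trail from $u$ to $v$, in whose vertex sequence every vertex occurs exactly $Nd$ times. Replace these occurrences by distinct copies, using the prescribed copies at the ends. $\square$

We can now state the construction in full.

**Theorem 1.** *For every $\varepsilon>0$ there are $\eta>0$ and a deterministic algorithm that, given a graph $G$ on $n\ge2$ vertices, outputs in time $2^{O(\log^9n)}$ a Hamiltonian-connected Cayley graph $H$, together with its group and connection set, such that*

(i) *$b(H)\ge b(G)-\varepsilon$;*

(ii) *if $a(G)\le\eta$, then $a(H)\le\varepsilon$.*

*The implied constant depends on $\varepsilon$.*

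**Proof.** We may assume that $\varepsilon<1/4$ is rational. By multiplying the vertices of $G$ we may also assume that $n$ is large. By Lemmas 4 and 6, the graph $H_0$ satisfies (i) and (ii). All its components are isomorphic to $F=\operatorname{Cay}(\langle S\rangle,S)$, so $F$ satisfies them too.

If $F$ is bipartite, then $a(F)\ge1/2$, so the hypothesis of (ii) is false. In this case replace $F$ by a fixed odd cycle of length at least $1/\varepsilon$. This is a Cayley graph with $b(F)\ge1-\varepsilon$.

Now $F=\operatorname{Cay}(\Gamma_1,S_1)$ is connected and non-bipartite. Put $k_1=|\Gamma_1||S_1|$ and output
$$H=F[k_1]=\operatorname{Cay}(\Gamma_1\times\mathbb Z_{k_1},\,S_1\times\mathbb Z_{k_1}).$$
This preserves $a$ and $b$, and $H$ is Hamiltonian-connected by Lemma 7. All operations take time polynomial in $|\Gamma|$. $\square$

## 4. Applications

We apply Theorem 1 to two known gap problems. In both, $\delta>0$ is an arbitrary constant.

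(G1) Assuming the UGC, it is NP-hard to distinguish graphs with $b(G)\ge1-\delta$ from graphs with $a(G)\le\delta$ (Bansal and Khot [3]).

(G2) It is NP-hard to distinguish graphs having four disjoint independent sets, each with at least a $1/4-\delta$ fraction of the vertices, from graphs with $a(G)\le\delta$. This is a consequence of the 2-to-2 Games Theorem [6,14] and the reduction of Dinur, Mossel and Regev [7].

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. Then the following holds for MIN-VC on Hamiltonian-connected Cayley graphs, even if the group and the connection set are given.*

(i) *No quasi-polynomial time algorithm achieves a constant approximation factor below $4/3$.*

(ii) *If the UGC holds, then no quasi-polynomial time algorithm achieves a constant approximation factor below $2$.*

**Proof.** Fix a small $\varepsilon>0$, take $\eta$ from Theorem 1, and let $\delta=\min\{\eta,\varepsilon/2\}$. Apply the theorem to an instance $G$ of (G1) or (G2), and write $N=|V(H)|$.

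For a negative instance, $vc(H)\ge(1-\varepsilon)N$. For a positive instance of (G1), we have $b(H)\ge1-2\varepsilon$, so $vc(H)\le(1/2+\varepsilon)N$. For a positive instance of (G2), we have $b(H)\ge1/2-2\varepsilon$, so $vc(H)\le(3/4+\varepsilon)N$.

As $\varepsilon\to0$, the two ratios tend to $2$ and $4/3$. An algorithm with a smaller factor would thus decide the corresponding NP-hard problem. A composition of quasi-polynomial bounds is quasi-polynomial, so this would give $\mathrm{NP}\subseteq\mathrm{QP}$. $\square$

Part (ii) matches the 2-approximation algorithm. With the proof of the UGC in the preprint [18], its only remaining hypothesis is $\mathrm{NP}\not\subseteq\mathrm{QP}$.

**Remark 2.** The fractional chromatic number of a vertex-transitive graph $H$ equals $1/a(H)$. Under the hypotheses of Theorem 2(ii), no quasi-polynomial algorithm can therefore distinguish Cayley graphs with fractional chromatic number at most $2+\varepsilon$ from those with fractional chromatic number at least $1/\varepsilon$, for any small fixed $\varepsilon>0$. Under the same hypotheses, the minimum number of vertices whose removal makes a Cayley graph bipartite has no constant factor approximation in quasi-polynomial time. Indeed, in the proof above it is at most $2\varepsilon N$ in one case and at least $(1-2\varepsilon)N$ in the other.

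## 5. Polynomial reductions and induced matchings

The reductions in [4] are polynomial, whereas ours is not. This section shows what a polynomial reduction would entail.

**Definition 6.** Let $rs_\varepsilon(N)$ be the largest $t\ge0$ for which the edge set of some $N$-vertex graph can be partitioned into $t$ induced matchings, each with at least $\varepsilon N$ edges.

Such graphs are called Ruzsa–Szemerédi graphs. Fischer et al. [10] proved that $rs_\varepsilon(N)\ge N^{\Omega(1/\log\log N)}$ for small fixed $\varepsilon$. We are not aware of a polynomial lower bound for any fixed $\varepsilon$.

The next lemma combines two known ideas. The first is the duality between sparsification and induced matchings, used by Goel, Kapralov and Khanna [13]. The second is the sampling of generators, due to Alon and Roichman [1]. For the latter we use the matrix Hoeffding inequality [20]: if $X_1,\dots,X_k$ are independent real symmetric $N\times N$ matrices with mean zero and operator norm at most $2$, then
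$$\Pr\Bigl(\Bigl\|\frac1k\sum_jX_j\Bigr\|_{\mathrm{op}}\ge\gamma\Bigr)\le2Ne^{-k\gamma^2/32}.\tag{8}$$

**Lemma 8.** *Let $H=\operatorname{Cay}(\Gamma,S)$ have $N\ge2$ vertices, let $\varepsilon>0$, and put $r=rs_\varepsilon(N)+1$. There is an inverse-closed set $S'\subseteq S$ with*
$$|S'|=O(r^2\log N)\qquad\text{and}\qquad\alpha(\operatorname{Cay}(\Gamma,S'))<\alpha(H)+4\varepsilon N.$$

**Proof.** Call $A\subseteq\Gamma$ *large* if $|A|\ge\alpha(H)+4\varepsilon N$. If no set is large, take $S'=\emptyset$. Otherwise $S\ne\emptyset$, and every maximal matching in the subgraph induced by a large set has at least $2\varepsilon N$ edges. Put
$$\gamma=\frac1{8r},\qquad\theta(A,s)=\frac{|\{x\in A:sx\in A\}|}{N}.$$

Suppose first that some distribution on large sets satisfies $\mathbb E_A\,\theta(A,s)\le\gamma$ for all $s\in S$. Draw $2r$ sets independently from it, and translate each on the right by an independent uniform element of $\Gamma$. This gives large sets $A_1,\dots,A_{2r}$, each of which contains any fixed edge of $H$ with probability at most $\gamma$.

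Inside each $A_i$ choose a matching $M_i$ with at least $2\varepsilon N$ edges, depending only on $A_i$. Delete from $M_i$ all edges contained in some $A_j$ with $j\ne i$. The expected fraction deleted is at most $2r\gamma=1/4$. By Markov's inequality, each matching keeps at least half of its edges with probability at least $1/2$. So for some outcome at least $r$ matchings keep at least $\varepsilon N$ edges each.

No surviving edge of $M_j$ lies inside $A_i$ for $i\ne j$. These $r$ matchings are therefore disjoint, and each is induced in their union. This contradicts the definition of $r$.

By the minimax theorem, there is consequently a distribution on $S$ with $\mathbb E_s\,\theta(A,s)>\gamma$ for every large $A$. Let $L_s$ be the average of the permutation matrix of $x\mapsto sx$ and its transpose. Then $\|L_s\|_{\mathrm{op}}\le1$ and $\theta(A,s)=\mathbf 1_A^{\mathsf T}L_s\mathbf 1_A/N$. By (8), for $k=\lceil32\gamma^{-2}\ln(4N)\rceil$ there are $s_1,\dots,s_k\in S$ with
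$$\Bigl\|\frac1k\sum_jL_{s_j}-\mathbb E_sL_s\Bigr\|_{\mathrm{op}}<\gamma.$$
Every large $A$ then has $\theta(A,s_j)>0$ for some $j$. Thus $S'=\{s_1^{\pm1},\dots,s_k^{\pm1}\}$ is as required. $\square$

**Theorem 3.** *Fix $\varepsilon>0$ and put $r=rs_\varepsilon(N)+1$. There are Boolean circuits of size*
$$\exp\bigl(O(r^2\log^2N+\log^3N)\bigr)$$
*that, given a group $\Gamma$ of order $N$ and a connection set $S$, output a number between $\alpha(H)$ and $\alpha(H)+4\varepsilon N$, where $H=\operatorname{Cay}(\Gamma,S)$.*

**Proof.** Up to isomorphism there are $N^{O(\log^2N)}$ groups of order $N$ (see Pyber [19]). Store one multiplication table from each class. For each of these groups, store also the independence number of every Cayley graph whose connection set obeys the size bound of Lemma 8. There are $N^{O(r^2\log N)}$ such sets per group.

Given $(\Gamma,S)$, find an isomorphism from $\Gamma$ to a stored group by trying all images of a generating set of size at most $\log_2N$. Output the least stored value over the sets $S'\subseteq S$. Every such value is at least $\alpha(H)$, and Lemma 8 gives the upper bound. The stored data and the running time both obey the stated bound, so this procedure yields the required circuits. $\square$

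**Corollary 1.** *Suppose that for some constant $\kappa>1$ there is a polynomial time reduction that maps each SAT formula to a Cayley graph $H$, given by its group and connection set, and a number $h$. Suppose that $vc(H)\le h$ for satisfiable formulas and $vc(H)>\kappa h$ otherwise. Then at least one of the following holds:*

(i) *there are $\varepsilon,\delta>0$ such that $rs_\varepsilon(N)\ge N^\delta$ for infinitely many $N$;*

(ii) *SAT on inputs of length $n$ has circuits of size $2^{n^{o(1)}}$.*

**Proof.** Choose $\varepsilon>0$ with $(1-8\varepsilon)\kappa>1$. The case $S=\emptyset$ is trivial. Otherwise $H$ is regular of positive degree, so $vc(H)\ge N/2$. Theorem 3 then provides a number between $(1-8\varepsilon)vc(H)$ and $vc(H)$, which distinguishes the two cases. If (i) fails, then $rs_\varepsilon(N)\le N^{o(1)}$, so the circuits have size $2^{N^{o(1)}}$. Since $N\le n^{O(1)}$, statement (ii) follows. $\square$

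## 6. Concluding remarks

Under the hypotheses of Theorem 2(ii), the result of Chlebík and Chlebíková on regular and Hamiltonian-connected graphs extends to Cayley graphs with no loss in the approximation factor. Our groups are nonabelian, and the proof relies on this when it exchanges blocks. We make no claim about abelian groups.

The exponent 9 in Theorem 1 has not been optimized. In view of Section 5 and the construction in [10], it would be interesting to know whether a reduction of size $n^{O(\log\log n)}$ exists.

## References

[1] N. Alon, Y. Roichman, Random Cayley graphs and expanders, Random Structures Algorithms 5 (1994) 271–284.

[2] T. Austin, On the failure of concentration for the $\ell_\infty$-ball, Israel J. Math. 211 (2016) 221–238.

[3] N. Bansal, S. Khot, Optimal long code test with one free bit, in: Proc. 50th FOCS, 2009, pp. 453–462.

[4] M. Chlebík, J. Chlebíková, Crown reductions for the Minimum Weighted Vertex Cover problem, Discrete Appl. Math. 156 (2008) 292–312.

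[5] B. Codenotti, I. Gerace, S. Vigna, Hardness results and spectral techniques for combinatorial problems on circulant graphs, Linear Algebra Appl. 285 (1998) 123–142.

[6] I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra, Towards a proof of the 2-to-1 games conjecture?, in: Proc. 50th STOC, 2018, pp. 376–389.

[7] I. Dinur, E. Mossel, O. Regev, Conditional hardness for approximate coloring, SIAM J. Comput. 39 (2009) 843–873.

[8] I. Dinur, S. Safra, On the hardness of approximating minimum vertex cover, Ann. of Math. 162 (2005) 439–485.

[9] U. Feige, Vertex cover is hardest to approximate on regular graphs, Technical Report MCS03-15, Weizmann Institute, 2003.

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky, Monotonicity testing over general poset domains, in: Proc. 34th STOC, 2002, pp. 474–483.

[11] E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, Combinatorica 18 (1998) 27–35.

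[12] C. Godsil, B. Rooney, Hardness of computing clique number and chromatic number for Cayley graphs, arXiv:1502.00965.

[13] A. Goel, M. Kapralov, S. Khanna, On the communication and streaming complexity of maximum bipartite matching, in: Proc. 23rd SODA, 2012, pp. 468–485.

[14] S. Khot, D. Minzer, M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, Ann. of Math. 198 (2023) 1–92.

[15] S. Khot, O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, J. Comput. System Sci. 74 (2008) 335–349.

[16] N. Nisan, A. Wigderson, Hardness vs randomness, J. Comput. System Sci. 49 (1994) 149–167.

[17] OpenAI, The Factor-Two Hardness Threshold for Vertex Cover, preprint, September 2026, github.com/openai/math.

[18] OpenAI, The Unique Games Theorem, preprint, September 2026, github.com/openai/math.

[19] L. Pyber, Enumerating finite groups of given order, Ann. of Math. 137 (1993) 203–220.

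[20] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[21] F.B. Weissler, Logarithmic Sobolev inequalities and hypercontractive estimates on the circle, J. Funct. Anal. 37 (1980) 218–234.
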